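# From exact to inexact convergence of the Newton-based matrix splitting method for the generalized absolute value equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether global convergence of the Newton-based matrix splitting method for $Ax-B|x|=b$ is, by itself, enough for convergence of the inexact version of Yu, Chen and Han. For arbitrary $A$ and $B$, the answer is yes for almost every parameter matrix and almost every $b$. If the exact method converges from every starting point, then the inexact method converges R-linearly for all small tolerances, with one tolerance for each bounded set of starting points. No contraction, monotonicity or uniqueness of the solution is assumed. In full generality the answer is no. We construct an absolute value equation of order eight for which the exact method converges to the unique solution for every right-hand side and every starting point. Yet for each positive tolerance, the inexact criterion admits a nonconstant periodic sequence on a nonempty open set of right-hand sides.

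## 1 Introduction

This paper concerns the generalized absolute value equation (GAVE)

$$F(x):=Ax-B|x|-b=0,\tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and $|x|$ is taken componentwise [1]. The case $B=I$ is the absolute value equation (AVE). Both are equivalent to linear complementarity problems; see the survey [2].

Zhou, Wu and Li [3] proposed the Newton-based matrix splitting (NMS) method, which contains the Picard method and the modified Newton-type method [4]. Each step solves a linear system with a fixed matrix. Yu, Chen and Han [5] introduced an inexact version (INMS), in which the residual of this system may be as large as $\theta\|F(x^k)\|$. They proved linear convergence under a norm condition that makes the exact iteration a contraction.

Other analyses of inexact methods also use a specific reason for convergence of the exact method, such as a bound on $\|A^{-1}\|$ [6, 7] or symmetry and monotonicity [8]. Recent results on exact methods use hypotheses of similar types [9, 10]. The framework of [5] raises a question that does not refer to any such hypothesis:

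> If the NMS method converges globally, for whatever reason, does the INMS method converge for some $\theta>0$?

For a nonsingular linear system the answer is yes, since convergence means that a spectral radius is less than one. For nonlinear iterations, classical perturbation theory starts from asymptotic stability [11], which is stronger than convergence. A globally attracting equilibrium can be unstable [12], although not for a continuous map of the line [13]. A GAVE can also have several solutions, some of them saddles, and errors might make the iterates circulate among them. To our knowledge the question has not been answered. We prove three results.

1. For all $A,B$, almost every parameter matrix $\Omega$ and almost every $b$, global convergence of the NMS method implies R-linear convergence of the INMS method for small tolerances. The tolerance may depend on a bound for the starting point. It does not if all NMS sequences for $b=0$ tend to zero (Theorem 3.2).
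2. Suppose that the NMS method converges globally to a unique solution for every $b$. Then one positive tolerance gives a uniform linear error bound for all $b$ if and only if every solution is Lyapunov stable (Theorem 3.3).
3. There is an AVE for which the NMS method converges globally to a unique solution for every $b$, while no positive tolerance makes the INMS framework convergent. The decreasing tolerances used in the experiments of [5] do not suffice, and neither does $\theta_k=(k+2)^{-2}$ (Theorem 4.1).

The first proof follows the pattern of the Kupka–Smale theorem and of the construction of periodic orbits near transversal cycles; see [14] for background. The main difficulty is that we cannot perturb the map freely, since only $\Omega$ and $b$ may vary. The no-cycle argument is of the type used in [15], and reduction to homogeneous maps is standard for piecewise linear systems [16]. It is known that stable linear pieces can combine into an unstable map [17]. The additional difficulty in the third result is to keep global convergence for every right-hand side.

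Section 2 recalls the two methods. Section 3 contains the convergence theorems, Section 4 the counterexample, and Section 5 the conclusions.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $t^+=\max\{t,0\}$. A signature matrix is a diagonal matrix with diagonal entries $\pm1$. "Almost every" refers to Lebesgue measure. A sequence converges R-linearly to $x^*$ if $\|x^k-x^*\|\le Cq^k$ for some $C$ and some $q<1$.

## 2 The NMS and INMS iterative methods

Let $A=M-N$, and let $\Omega\in\mathbb R^{n\times n}$ be such that $P=\Omega+M$ is nonsingular. Put $K=P^{-1}$.

**Algorithm 2.1** (NMS [3]). Given $x^0$, compute

$$x^{k+1}=T(x^k):=P^{-1}\big[(\Omega+N)x^k+B|x^k|+b\big]=x^k-KF(x^k).$$

**Algorithm 2.2** (INMS [5]). Given $x^0$ and tolerances $\theta_k\in[0,1)$, choose any $x^{k+1}$ with

$$\|P(x^{k+1}-T(x^k))\|\le\theta_k\|F(x^k)\|.\tag{2.1}$$

Every sequence satisfying (2.1) is called an *INMS sequence*. The analysis in [5] uses a constant tolerance, and the experiments there use $\theta_k=\min\{1/2,\,1/\max\{1,k-10\}\}$.

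**Theorem 2.1** ([5]). *If $\theta_k=\theta$ and*

$$\|P^{-1}\|\big[\theta(\|P\|+\|\Omega+N\|+\|B\|)+\|\Omega+N\|+\|B\|\big]<1,$$

*then every INMS sequence converges linearly to a solution of (1.1).*

For a signature matrix $D$, put

$$A_D=A-BD,\qquad J_D=I-KA_D=P^{-1}(\Omega+N+BD).$$

On the orthant $Dx\ge0$ we have $T(x)=J_Dx+Kb$. The fixed points of $T$ are the solutions of (1.1).

## 3 Convergence analysis

We use the following three properties.

- **(E)** Every NMS sequence for the given $b$ converges.
- **(E₀)** Every NMS sequence for $b=0$ tends to zero.
- **(I)** For every $R>0$ there is $\bar\theta>0$ such that every INMS sequence with $\|x^0\|\le R$ and all $\theta_k\le\bar\theta$ converges R-linearly to a solution.

Clearly (I) implies (E). We are interested in the converse.

### 3.1 A convergence criterion

**Lemma 3.1.** *Let $T_0$ be continuous and positively homogeneous, and let all its orbits tend to zero. There is $\delta>0$ such that, for every $\beta>0$, every sequence with*

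$$\|x^{k+1}-T_0(x^k)\|\le\delta\|x^k\|+\beta$$

*is bounded and enters the ball of radius $\beta/\delta$ about zero.*

*Proof.* Each unit vector has an iterate of norm less than $1/2$. This persists under small changes of the vector and small errors in the steps. By compactness of the sphere and scaling, there are $\delta$ and $m_0$ such that the norm is at least halved within $m_0$ steps whenever $\|x^k\|\ge\beta/\delta$. Since also $\|x^{k+1}\|\le C\|x^k\|+\beta$, both assertions follow. ∎

Call a solution *hyperbolic* if it has no zero component and the matrix $J_D$ of its orthant has no eigenvalue of modulus one. Then $A_D$ is nonsingular, so this orthant contains no other solution.

Suppose that all solutions $x_1^*,\dots,x_p^*$ are hyperbolic, with matrices $J_1,\dots,J_p$. Let $U_j$ and $S_j$ be the invariant subspaces of $J_j$ for the eigenvalues outside and inside the unit circle. Choose $\lambda\in(0,1)$ and norms such that, for $u\in U_j$ and $s\in S_j$,

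$$\|J_ju\|_j\ge\lambda^{-1}\|u\|_j,\qquad \|J_js\|_j\le\lambda\|s\|_j,\qquad \|u+s\|_j=\max\{\|u\|_j,\|s\|_j\}.$$

Choose $r>0$ so that each set $\|x-x_j^*\|_j\le2r$ lies in an open orthant. Let $V_j$ be the set $\|x-x_j^*\|_j\le r$.

**Definition 3.1.** A *connection* from $x_j^*$ to $x_l^*$ is a finite NMS sequence that starts at a point $x_j^*+u\in V_j$ with $0\ne u\in U_j$ and ends in $(x_l^*+S_l)\cap V_l$. We allow $j=l$. A *cycle* is a closed directed path of connections between solutions.

**Theorem 3.1.** *Assume that (E) holds, that all solutions are hyperbolic, and that there is no cycle. Then (I) holds. If (E₀) also holds, then $\bar\theta$ can be chosen independently of $R$.*

*Proof. Step 1: boundedness.* Let $Q$ be a closed ball about zero, of radius at least $R$, whose interior contains all solutions. For each $x\in Q$ there is $m\ge1$ with $T^m(x)\in\operatorname{int}Q$. By continuity and compactness, for small tolerances every INMS sequence starting in $Q$ returns to $Q$ within a bounded number of steps. All these sequences therefore lie in one bounded set.

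*Step 2: sequences that remain in $V_j$.* Write $x^k-x_j^*=e^k=u^k+s^k$. Here $F(x^k)=A_De^k$, so

$$\|u^{k+1}\|_j\ge\lambda^{-1}\|u^k\|_j-\delta\|e^k\|_j,\qquad \|s^{k+1}\|_j\le\lambda\|s^k\|_j+\delta\|e^k\|_j,$$

where $\delta=O(\bar\theta)$. Take $\bar\theta$ so small that $\lambda+\delta<1<\lambda^{-1}-\delta$. If $e^k\ne0$ and $\|u^k\|_j\ge\|s^k\|_j$, this inequality persists and the error grows geometrically until the sequence leaves $V_j$. A sequence that remains in $V_j$ therefore satisfies $\|e^{k+1}\|_j=\|s^{k+1}\|_j\le(\lambda+\delta)\|e^k\|_j$.

*Step 3: failure of (I) produces a cycle.* Suppose that for each $m$ there is an INMS sequence $(x^k_{(m)})$, starting in $Q$ and with tolerances at most $1/m$, which does not converge R-linearly to a solution. For large $m$, Step 2 shows that it leaves each $V_j$ after every visit.

Let $\Gamma$ be the set of all limits of points $x^{k_i}_{(m_i)}$ with $m_i\to\infty$. By Step 1, $\Gamma$ is nonempty and compact, the errors in the steps tend to zero uniformly, and $T(\Gamma)\subset\Gamma$. By (E), $\Gamma$ contains a solution.

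Let $x_j^*\in\Gamma$. Follow the approximating points until the last step before they first leave $V_j$. Their $S_j$-components at that step tend to zero, because these components start small and are contracted up to a vanishing error. A subsequence thus tends to a point $x_j^*+u\in\Gamma\cap V_j$ with $u\in U_j$. Its image is not in $\operatorname{int}V_j$, so $u\ne0$. Its orbit converges to some $x_l^*\in\Gamma$, and hence eventually lies in $(x_l^*+S_l)\cap V_l$.

Thus every solution in $\Gamma$ has a connection to a solution in $\Gamma$. This gives a cycle, a contradiction.

Finally, under (E₀), apply Lemma 3.1 to $T_0=T-Kb$. For small tolerances every INMS sequence enters one fixed ball, and (I) applies from then on. ∎

For a unique solution this gives a result with explicit hypotheses.

**Corollary 3.1.** *Let all matrices $\Omega+N+BD$ be nonsingular. If every NMS sequence converges to the same point $x^*$, and $x^*$ has no zero component, then the conclusions of Theorem 3.1 hold.*

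*Proof.* Let $S$ be the invariant subspace of the matrix $J_D$ at $x^*$ for the eigenvalues inside the unit circle. Every orbit eventually lies in $x^*+S$. Since all $J_D$ are nonsingular, preimages of null sets under $T$ are null. Hence $S=\mathbb R^n$, so $x^*$ is hyperbolic and there is no connection. ∎

### 3.2 Almost every parameter matrix

**Lemma 3.2.** *Let $W$ be nonsingular and not a multiple of $I$. For almost every real $X$, both $X$ and $XW$ have simple eigenvalues, and any $k$ members of an eigenbasis of $X$, together with any $n-k$ members of an eigenbasis of $XW$, are linearly independent.*

*Proof.* Treat the entries of $X$ as indeterminates over $\mathbb C$. Let $\Delta(X)$ be the discriminant of its characteristic polynomial. The zero set of $\Delta$ consists of the matrices similar to a triangular matrix with equal first two diagonal entries, so it is irreducible. Also, $\Delta$ has a simple zero at $t=0$ along $\left(\begin{smallmatrix}0&1\\t&0\end{smallmatrix}\right)\oplus\operatorname{diag}(1,\dots,n-2)$. Hence $\Delta$ is an irreducible polynomial.

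The splitting fields of the characteristic polynomials of $X$ and $XW$ each have the symmetric group $\mathfrak S_n$ as Galois group over $\mathbb C(X)$. Suppose that their intersection is larger than $\mathbb C(X)$. Every proper normal subgroup of $\mathfrak S_n$ lies in the alternating group, so the two fields then have the same unique quadratic subfield. Thus $\Delta(X)\Delta(XW)$ is a square, and irreducibility gives $\Delta(XW)=c\,\Delta(X)$.

Since $\Delta(X+zI)=\Delta(X)$, it follows that $\Delta(Y+zW)=\Delta(Y)$ for all $Y$ and $z$. Differentiate in $z$ at $Y=V\operatorname{diag}(y_1,\dots,y_n)V^{-1}$ with distinct $y_i$. This gives

$$\sum_{i<j}\frac{w_i-w_j}{y_i-y_j}=0,$$

where the $w_i$ are the diagonal entries of $V^{-1}WV$. These entries are therefore equal for every $V$. Hence $W$ is a multiple of $I$, a contradiction.

The compositum of the two fields thus has Galois group $\mathfrak S_n\times\mathfrak S_n$. For an eigenvalue $\zeta$ of $X$, use the eigenvector $\operatorname{adj}(\zeta I-X)e_1$. It is nonzero, because its first entry is a monic polynomial of degree $n-1$ in $\zeta$. Do the same for $XW$.

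For each $k$, some selection of $k$ and $n-k$ eigenvectors has nonzero determinant, by basis exchange. The Galois group permutes these selections transitively, so all the determinants are nonzero. The product of their squares is symmetric in each set of eigenvalues. It is therefore a nonzero polynomial in $X$, and its real zero set is null. ∎

**Lemma 3.3.** *Let $A,B,M$ be arbitrary. For almost every $\Omega$ there is a countable union $\mathcal E_\Omega$ of proper subspaces of $\mathbb R^n$ such that the following holds for $b\notin\mathcal E_\Omega$. All solutions are hyperbolic, and every connection from $x_j^*$ to $x_l^*$ with $\dim U_j\le\dim U_l$ has these properties:*

1. *$\dim U_j=\dim U_l$;*
2. *none of its points has a zero component;*
3. *the product $\Pi$ of the matrices $J_D$ along it satisfies $\Pi u\notin S_l$ for $0\ne u\in U_j$.*

*Proof.* First exclude the range of every singular $A_D$. For nonsingular $A_D$, exclude those $b$ for which $A_D^{-1}b$ has a zero component. Every solution then lies in an open orthant with nonsingular $A_D$. Below, $D$ and $D'$ denote such orthants.

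Almost every nonsingular $K_0$ has two properties. First, no eigenvector of any $K_0A_D$ has a zero component. This holds because $\det[e_i,X^\top e_i,\dots,(X^\top)^{n-1}e_i]$ is a nonzero polynomial in $X$. Second, the conclusion of Lemma 3.2 holds for $X=K_0A_D$ and $X'=K_0A_{D'}$, unless $X'$ is a multiple of $X$.

Fix such a $K_0$ and consider $K=tK_0$ with $t>0$. Apart from finitely many $t$, the matrices $I-tX$ have no eigenvalue of modulus one. Their unstable and stable subspaces are sums of generalized eigenspaces of $X$, so only finitely many occur.

Fix $D,D'$ and one such value $t_0$. Let $U$ be the unstable subspace of $I-t_0X$ and $S'$ the stable subspace of $I-t_0X'$. Assume that

$$1\le k:=\dim U\le k':=n-\dim S'.$$

Fix also a finite list $D_0,\dots,D_{m-1}$ of arbitrary signature matrices. For any real $t$, define $x^{i+1}=x^i-tK_0(A_{D_i}x^i-b)$ and

$$Z(t)=\{(x^0,b):\ x^0-A_D^{-1}b\in U,\quad x^m-A_{D'}^{-1}b\in S'\}.$$

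Let $Z_{i,a}(t)$ be the subspace on which the $a$th component of $x^i$ vanishes. We claim that, at $t=0$,

$$\dim Z\le n,\qquad \dim Z<n\ \text{ if }k<k',\qquad \dim Z_{i,a}<n.\tag{3.1}$$

At $t=0$ all $x^i$ equal one vector $x$. With $c=K_0b$, the conditions become $Xx-c\in U$ and $X'x-c\in S'$.

*Case 1: $X'=X$, or $X'$ is not a multiple of $X$.* Then $U\cap S'=\{0\}$, so $x$ determines $c$. This proves the first and third bounds.

If $\dim Z=n$, the range of $X-X'$ lies in $V=U+S'$. Hence $V$ is invariant under $X$ and $X'$, and they induce the same map on $\mathbb R^n/V$. On this quotient, the eigenvalues of $I-t_0X$ lie inside the unit circle and those of $I-t_0X'$ lie outside. Thus $V=\mathbb R^n$ and $k=k'$.

*Case 2: $X'=wX$ with $w\ne1$.* Then $x$ ranges over $U+S'$, and $c$ is determined up to $U\cap S'$. So $\dim Z=n+k-k'$. No coordinate vanishes identically on $U$, which gives the third bound.

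The spaces in (3.1) are kernels of matrices that are polynomial in $t$. Hence (3.1) holds for all but finitely many $t$. There are countably many choices of $D,D',U,S'$ and the list. Thus, for all but countably many $t$, the matrix $K=tK_0$ satisfies (3.1) for all choices, including its own unstable and stable subspaces.

The matrices $K$ for which hyperbolicity or one of these bounds fails form a countable union of semialgebraic sets. This set meets almost every ray in a countable set, so it is null. The corresponding set of matrices $\Omega=K^{-1}-M$ is null too.

For any remaining $\Omega$, add to $\mathcal E_\Omega$ the projection to the $b$-space of each $Z$ and each $Z_{i,a}$, whenever this projection is proper. A connection gives a point $(x^0,b)$ of some $Z$. If $b\notin\mathcal E_\Omega$, this $Z$ projects onto $\mathbb R^n$. By (3.1) the projection is bijective, $k=k'$, and the point lies in no $Z_{i,a}$. Injectivity of the projection is property 3. ∎

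We can now prove the main convergence theorem.

**Theorem 3.2.** *Let $A,B\in\mathbb R^{n\times n}$ and the splitting $A=M-N$ be arbitrary. For almost every $\Omega$, and every $b$ outside a countable union of proper subspaces depending on $\Omega$, properties (E) and (I) are equivalent. If they hold and (E₀) holds, then $\bar\theta$ is independent of the starting point.*

*Proof.* Take $\Omega$ and $b$ as in Lemma 3.3, and assume (E). By Theorem 3.1 it suffices to exclude cycles.

Suppose that there is a cycle, and number its solutions cyclically. By Lemma 3.3, $\dim U_j$ cannot increase along a connection, so it is constant on the cycle. Properties 2 and 3 therefore hold for all its connections.

By property 2, near the start of the $j$th connection the corresponding power of $T$ is an affine map $\Psi_j$, with linear part $\Pi_j$. For an integer $m$, consider the equations

$$\Psi_j(x_j^*+u_j+J_j^ms_j)=x_{j+1}^*+J_{j+1}^{-m}u_{j+1}+s_{j+1}\tag{3.2}$$

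in the unknowns $u_j\in U_j$ and $s_j\in S_j$. Negative powers are taken on $U_{j+1}$.

As $m\to\infty$, this square linear system tends to $\Psi_j(x_j^*+u_j)=x_{j+1}^*+s_{j+1}$. The limit system is nonsingular by property 3, and its solution is given by the endpoints of the connections. For large $m$, (3.2) therefore has a solution close to those endpoints.

The points $x_j^*+J_j^{i-m}u_j+J_j^is_j$, $0\le i\le m$, lie within distance $2r$ of $x_j^*$ in the norm $\|\cdot\|_j$. They thus form an NMS sequence. By (3.2), these sequences and the perturbed connections join into a periodic NMS sequence. It is nonconstant because $u_j\ne0$. This contradicts (E). ∎

**Remark 3.1.** When $\bar\theta$ is independent of the starting point, the result can be applied from any index onward. It then covers all tolerances with $\theta_k\to0$, including those used in [5].

**Example 3.1.** Let

$$A=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad b=\begin{pmatrix}-1\\-3\end{pmatrix},\qquad P=I.$$

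The quantity $v=x_1^+-x_2^+$ evolves by $v\mapsto\min\{2,(2v-1)^+\}$. There are three hyperbolic solutions: $(-1,-3)$, $(3,1)$ and the saddle $(1,-1)$. Properties (E) and (E₀) hold, and there is no cycle. The same is true for nearby $b$.

An NMS sequence with $K$ near $I$ is an INMS sequence for $P=I$ with tolerance $\|I-K\|$. By Theorem 3.1, (E) therefore holds on a set of pairs $(\Omega,b)$ of positive measure. Since there are three solutions, Theorem 2.1 applies for no choice of $\Omega$.

### 3.3 One tolerance for all right-hand sides

A solution $x^*$ is *stable* if, for each neighborhood of $x^*$, all NMS sequences starting sufficiently near $x^*$ remain in that neighborhood.

**Theorem 3.3.** *Suppose that, for every $b$, the GAVE has a unique solution $x^*$ and every NMS sequence converges to it. The following are equivalent.*

1. *The solution is stable for every $b$.*
2. *There are $\bar\theta>0$, $C$ and $q<1$ such that $\|x^k-x^*\|\le Cq^k\|x^0-x^*\|$ for every $b$ and every INMS sequence with all $\theta_k\le\bar\theta$.*

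*Proof.* Statement 2 implies statement 1. For the converse, put

$$T_h(e)=e-K\big[Ae-B(|h+e|-|h|)\big].$$

This is the error map when the solution is $h$. It extends continuously to $h\in[-\infty,\infty]^n$, and $T_{th}(te)=tT_h(e)$ for $t>0$.

If all entries of $h$ lie in $\{0,\pm\infty\}$, then $T_h$ is positively homogeneous and agrees near zero with $T_{\operatorname{sign}h}$. By stability and convergence, all its orbits tend to zero.

For general $h$, obtain $h'$ by replacing the finite entries by zero. Then $T_h-T_{h'}$ is bounded, so the orbits of $T_h$ are bounded by Lemma 3.1. A bounded orbit is unchanged when the infinite entries of $h$ are replaced by sufficiently large finite entries of the same signs. Hence it tends to zero.

The set of pairs $(e,h)$ with $\|e\|=1$ is compact. An INMS step differs from $T_h(e)$ by at most $\theta_k\|K\|(\|A\|+\|B\|)\|e\|$. By continuity and scaling, there are $\bar\theta$ and $m_0$ such that every nonzero error is at least halved within $m_0$ steps. Each step increases the error by at most a fixed factor, and statement 2 follows. ∎

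## 4 A counterexample

We now show that convergence for every $b$ does not imply stability. The example has an oscillating part, which can grow, and a second variable, which accumulates and eventually extinguishes the oscillation. Moving the solution away from the kinks of the oscillating part produces damping. This is what makes convergence possible for all right-hand sides.

### 4.1 An auxiliary map

Indices $j,k,l$ are now taken modulo 4. Identify $\mathbb R^6$ with the skew-symmetric arrays $x=(x_{jk})$, using the entries with $0\le j<k\le3$ as coordinates. Put $\|x\|_1=\sum_{j<k}|x_{jk}|$.

Let $p_j$ have entries $(p_j)_{jk}=1/3$ for $k\ne j$, and entry zero on pairs not containing $j$. Let $\chi_{j,j+1}=1$ and $\chi_{j,j+2}=0$. Define

$$m_j(x)=\sum_kx_{jk}^+,\qquad G(x)=\sum_jm_j(x)p_{j+1},\qquad \sigma(x)=\sum_j(-1)^jm_j(x).$$

Since $\sum_j|m_j(x)-m_j(x')|\le\|x-x'\|_1$, both $G$ and $\sigma$ are 1-Lipschitz for $\|\cdot\|_1$. The map $G_h(e)=G(h+e)-G(h)$ extends continuously to $h\in[-\infty,\infty]^6$.

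**Lemma 4.1.** *If $h\in[-\infty,\infty]^6$ is nonzero, every orbit of $G_h$ tends to zero. Consequently:*

1. *for each $C>0$ there is $L_1$ with $\|G_h^{L_1}(e)\|_1\le\frac14\|e\|_1$ whenever $\|e\|_1\le C\|h\|_1$;*
2. *there is $c_0>0$ with $\|h-G(h)\|_1\ge c_0\|h\|_1$ for all $h\in\mathbb R^6$.*

*Proof.* Write $G_h(e)=\sum v_jp_{j+1}$, where $v_j=\sum_k[(h_{jk}+e_{jk})^+-h_{jk}^+]$. An entry $e_{jk}>0$ contributes a nonnegative amount to $v_j$ and a nonpositive amount to $v_k$. Their absolute values add up to $e_{jk}$. If the second contribution vanishes, then $h_{jk}\ge0$. If the first vanishes, then $h_{jk}<0$. Moreover,

$$\|G_h(e)\|_1=\tfrac13\sum_{j<k}|v_j-v_k|\le\sum_j|v_j|\le\|e\|_1.$$

If an orbit does not tend to zero, any of its limit points has an orbit of constant positive norm. Along the latter, both inequalities are equalities. At each step, all positive contributions therefore go to one index and all negative contributions to another. After one step, $e=\alpha p_i-\beta p_l$ with $\alpha,\beta\ge0$ and $i\ne l$.

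If $\alpha>0$, the three entries $e_{ik}$ are positive, and at most one of them makes a negative contribution. So $i$ receives the positive contributions. Thus $\alpha$ stays positive and $i$ advances by one at each step. The same holds for $\beta$ and $l$. Eventually one of three cases persists.

- Only $\alpha$ is positive. Then $h_{ik}\ge0$ for all $i,k$, so $h=0$.
- Only $\beta$ is positive. Then $h_{kl}<0$ for all $k\ne l$, contrary to skew-symmetry.
- Both are positive. Then $h_{ik}\ge0>h_{kl}$ for $k\notin\{i,l\}$. As $i$ and $l$ advance, we obtain both $h_{j,j+a}\ge0$ and $h_{j,j+a}<0$ for $a\notin\{0,l-i\}$.

Each case is impossible, which proves the first assertion.

For statement 1, scale to $\|e\|_1=1$ and apply Dini's theorem on the compact set of pairs $(e,h)$ with $\|h\|_1\ge1/C$. For statement 2, if $G(h)=h\ne0$, then $-h$ is a nonzero fixed point of $G_h$. This is impossible, and homogeneity and compactness give $c_0$. ∎

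Put $g_j(x)=\sum_kx_{jk}$, and let $r_j(x)$ be the sum of $|x_{kl}|$ over the three pairs not containing $j$. Note that $\sum_jg_j=0$ and $g_j(\chi)=0$. Define the cones

$$\mathcal C_j=\{x:\ x_{jk}\ge0\text{ for all }k,\quad r_j(x)\le g_j(x)/2\}.$$

For $x\in\mathcal C_j$ we have $m_j=g_j$, $\sum_{k\ne j}m_k=r_j$ and $\|x\|_1=g_j+r_j$. Hence

$$g_{j+1}(Gx)=g_j(x)-\tfrac13r_j(x),\qquad r_{j+1}(Gx)\le\tfrac23r_j(x),\qquad (-1)^j\sigma(x)\ge\tfrac13\|x\|_1.\tag{4.1}$$

**Lemma 4.2.**

1. *If $x\in\mathcal C_j$ and $\|w\|_1\le\|x\|_1/27$, then $G(x)+w\in\mathcal C_{j+1}$.*
2. *If $\|x'-G^{16}(x)\|_1\le\|x\|_1/100$, then $\|x'\|_1\le\|x\|_1/2$ or $x'$ lies in one of the cones.*

*Proof.* In statement 1, put $g=g_j(x)$, so that $\|w\|_1\le g/18$. The off-diagonal entries in row $j+1$ of $G(x)$ are at least $g/6$. By (4.1), $G(x)+w$ has $g_{j+1}\ge7g/9$ and $r_{j+1}\le7g/18$.

For statement 2, use

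$$m_{j+1}(Gx)=\tfrac13\sum_k(m_j(x)-m_k(x))^+.$$

The second largest of the four numbers $m_j$ is thus multiplied by at most $2/3$ at each step. Since $3(2/3)^{15}<1/100$, we get $x'=ap_j+w$ for some $j$, with $a\ge0$ and $\|w\|_1\le\|x\|_1/50$. If $\|x'\|_1>\|x\|_1/2$, then $a\ge24\|w\|_1$, so $x'\in\mathcal C_j$. ∎

The next lemma says that constant forcing, combined with alternating forcing in the direction $\chi$, damps every sufficiently large oscillation.

**Lemma 4.3.** *There is an integer $L\ge20$ with the following property, where $C_0=1000L$. Let*

$$x_{i+1}=G(x_i)+h-G(h)+\alpha_i\chi,\qquad \alpha_{i+2}=\alpha_i,\qquad \alpha_0\alpha_1\le0,$$

*and put $u=\|h\|_1+|\alpha_0|+|\alpha_1|$. If $\|x_0\|_1\ge C_0u$, then $\|x_L\|_1\le\|x_0\|_1-2u$.*

*Proof.* Put $c=h-G(h)$ and $w_i=c+\alpha_i\chi$, so that $\|w_i\|_1\le4u$. Take $L=16+4n_1$, with $n_1$ chosen below.

If $\|x_i\|_1\le\|x_0\|_1/2$ for some $i\le L$, then $\|x_L\|_1\le\|x_0\|_1/2+4Lu$, which suffices. Otherwise Lemma 4.2 gives $j$ with $x_i\in\mathcal C_{j+i}$ for $16\le i\le L$. Put $\gamma_i=g_{j+i}(x_i)$ and $\tau_i=r_{j+i}(x_i)$. By (4.1),

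$$\gamma_{i+1}=\gamma_i-\tfrac13\tau_i+g_{j+i+1}(c),\qquad \tau_{i+1}\le\tfrac23\tau_i+4u,\qquad r_{j+i+1}(w_i)\le\tau_i+\tau_{i+1}.$$

The terms $g_{j+i+1}(c)$ cancel over any four consecutive steps. Over such steps each pair of indices is counted twice in $\sum r_{j+i+1}(w_i)$. A pair $\{k,k+1\}$ is counted at times of opposite parity, and

$$|c_{k,k+1}+\alpha_0|+|c_{k,k+1}+\alpha_1|\ge\max\{|c_{k,k+1}|,\ |\alpha_0|+|\alpha_1|\}.$$

By Lemma 4.1, the four-step sum is therefore at least $c_1u$, with an absolute constant $c_1>0$. It follows that $\sum_{i=16}^{L-1}\tau_i\ge(n_1-1)c_1u/2$.

We also have $\tau_L\le\tau_{16}+12u$ and $\|x_{16}\|_1\le\|x_0\|_1+64u$. Hence

$$\|x_L\|_1=\gamma_L+\tau_L\le\|x_0\|_1+76u-(n_1-1)c_1u/6.$$

Choose $n_1$ with $(n_1-1)c_1\ge468$. ∎

### 4.2 The equation

For small $s>0$, put

$$\varepsilon=s^4,\qquad \nu=s^6,\qquad \mu=s^9,\qquad \kappa=s^{-2},\qquad 0<\eta\le s^7.$$

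For $z=(x,d,y)\in\mathbb R^6\times\mathbb R\times\mathbb R$, define

$$\Phi(z)=\Big((1+\varepsilon)G(x)+(d+\kappa d^+)\chi,\ \ -(1-\nu)d+\mu\sigma(x),\ \ (1-\nu/8)y\Big)+\eta|z|.\tag{4.2}$$

Given $z^*=(h,d^*,y^*)$, consider the iteration

$$z_{t+1}=\Phi(z_t)+z^*-\Phi(z^*),\qquad z_t=(x_t,\ d^*+d_t,\ y^*+y_t).\tag{4.3}$$

Below, $C,C_1,C_2,\dots$ are absolute constants. In particular, they do not depend on $s,\eta,z^*$ or $z_0$.

**Lemma 4.4.** *For all sufficiently small $s$, every sequence (4.3) converges to $z^*$, for every $z^*$. If $h=0$, then $(x_t,d_t)=O((1-\nu/3)^t)$, with a constant depending on the sequence.*

*Proof.* The last coordinate is decoupled and contracts. The others satisfy

$$\begin{aligned}x_{t+1}&=G(x_t)+h-G(h)+f(d_t)\chi+w_t,& \|w_t\|_1&\le2\varepsilon\|x_t-h\|_1,\\ d_{t+1}&=-(1-\nu_t)d_t+\mu(\sigma(x_t)-\sigma(h)),& \nu/2&\le\nu_t\le2\nu,\end{aligned}\tag{4.4}$$

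where $f(d)=d+\kappa[(d^*+d)^+-(d^*)^+]$. The function $f$ is increasing, vanishes at zero and is $2\kappa$-Lipschitz. Put

$$a_t=\|x_t\|_1,\qquad u_t=\|h\|_1+|f(d_t)|+|f(-d_t)|.$$

Then

$$\max\{2|d_t|,\ \kappa(|d_t|-|d^*|)\}\le u_t\le\|h\|_1+4\kappa|d_t|.\tag{4.5}$$

Since $\kappa\nu=\varepsilon$ and $\kappa\mu\le\varepsilon$, induction on $i\le L$ in (4.4) gives

$$a_{t+i}+u_{t+i}\le C(a_t+u_t),\qquad \kappa|d_{t+i}-(-1)^id_t|\le C\varepsilon(a_t+u_t).$$

Over these $L$ steps, $x_{t+i}$ therefore differs by at most $C\varepsilon(a_t+u_t)$ from the sequence of Lemma 4.3 that starts at $x_t$ and has $\alpha_i=f((-1)^id_t)$. Hence, for $i\le L$,

$$|u_{t+i}-u_t|\le C\varepsilon(a_t+u_t),\qquad \|x_{t+i}-G^i(x_t)\|_1\le4iu_t+C\varepsilon(a_t+u_t),\tag{4.6}$$

and

$$a_{t+L}\le(1+C\varepsilon)a_t-u_t\qquad\text{if }a_t\ge C_0u_t.\tag{4.7}$$

Put $C_1=C_0+4L+2$.

*Case 1: $a_t\le C_1u_t$ for some $t$.* This inequality holds again at time $t+L$. Indeed, $a_{t+L}\le(C_1-1+C\varepsilon)u_t$, by (4.6) if $a_t\le C_0u_t$ and by (4.7) otherwise, while $u_{t+L}\ge(1-C\varepsilon)u_t$. By (4.6), $a_t\le C_2u_t$ at all later times. Since $\kappa\mu/\nu=s$, (4.4) and (4.5) give

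$$|d_{t+1}|\le(1-\nu/3)|d_t|+C\mu\|h\|_1.$$

For $h=0$ this proves convergence at the stated rate.

For $h\ne0$ it gives $\limsup\kappa|d_t|\le Cs\|h\|_1$. So $e_t=x_t-h$ eventually satisfies $\|e_t\|_1\le C_3\|h\|_1$. Let $\bar e$ and $\bar d$ be the upper limits of $\|e_t\|_1$ and $|d_t|$, which are finite. Lemma 4.1 and (4.4) yield

$$\bar e\le\tfrac14\bar e+C(\varepsilon\bar e+\kappa\bar d),\qquad \bar d\le2\mu\bar e/\nu.$$

Thus $\bar e\le(\frac14+Cs)\bar e$, and $\bar e=\bar d=0$.

*Case 2: $a_t>C_1u_t$ for all $t$.* If $x_t$ never lies in a cone, then (4.6) and Lemma 4.2 give $a_{t+16}\le a_t/2$ for all $t$. It follows that $h=0$ and that the stated rate holds.

Otherwise, by Lemma 4.2, there is $j$ with $x_t\in\mathcal C_{j+t}$ for all large $t$. Put $\delta_t=(-1)^{j+t+1}d_t$. Since $\|h\|_1\le a_t/12$, (4.1) and (4.4) give

$$\delta_{t+1}\ge(1-\nu_t)\delta_t+\mu a_t/4.\tag{4.8}$$

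If $\delta_t\le0$ for all large $t$, then $|\delta_{t+1}|\le(1-\nu/2)|\delta_t|$ and $a_t\le4|\delta_t|/\mu$. Again $h=0$ and the stated rate holds.

By (4.8), the only remaining possibility is that $\delta_t>0$ for all large $t$. We show that it cannot occur. Put $q_t=\delta_t/a_t\in(0,1)$. By (4.7) and (4.8),

$$\frac{q_{t+L}}{q_t}\ge(1-C_4\varepsilon)\Big(1+\frac{\mu}{4q_t}+\frac{u_t}{2a_t}\Big).\tag{4.9}$$

We have $u_t/(2a_t)\ge q_t$. If $q_t\ge3C_4\varepsilon$ at some large $t$, then (4.9) makes $q_{t+iL}$ grow geometrically in $i$, which is impossible. So $q_t<3C_4\varepsilon$ for all large $t$, and (4.8) gives

$$\delta_{t+1}\ge\Big(1-2s^6+\frac{s^5}{12C_4}\Big)\delta_t.$$

Hence $\delta_t\to\infty$. By (4.5), eventually $u_t\ge\kappa\delta_t/2$, so

$$\frac{\mu}{4q_t}+\frac{u_t}{2a_t}\ge\frac{\mu}{4q_t}+\frac{\kappa q_t}{4}\ge\tfrac12s^{7/2}>3C_4\varepsilon.$$

Now (4.9) again forces geometric growth of $q_{t+iL}$, a contradiction. ∎

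**Lemma 4.5.** *Let $s$ be sufficiently small and $z^*=(0,-1,0)$. For every $\alpha\in(0,1)$, the sequence (4.3) with $x_0=\alpha p_0$ and $d_0=0$ reaches a point with $\|x_t\|_1>1$.*

*Proof.* Suppose that $\|x_t\|_1\le1$ for all $t$. Put $\gamma_t=g_t(x_t)$, $\tau_t=r_t(x_t)$ and $\beta=4\mu/\varepsilon=4s^5$. We prove by induction that

$$x_t\in\mathcal C_t,\qquad |d_t|\le\beta\gamma_t,\qquad \tau_t\le10\beta\gamma_t.$$

These hold at $t=0$. If they hold at time $t$, then $|d_t|\le1$, so

$$x_{t+1}=(1+\varepsilon)G(x_t)+d_t\chi+\eta|x_t|.$$

Lemma 4.2 gives $x_{t+1}\in\mathcal C_{t+1}$. By (4.1) and (4.4),

$$\begin{aligned}\gamma_{t+1}&\ge(1+\varepsilon)(\gamma_t-\tau_t/3)-2\eta\gamma_t\ge(1+\varepsilon/2)\gamma_t,\\ \tau_{t+1}&\le(7\beta+2\beta+2\eta)\gamma_t\le10\beta\gamma_{t+1},\\ |d_{t+1}|&\le(\beta+2\mu)\gamma_t=\beta(1+\varepsilon/2)\gamma_t\le\beta\gamma_{t+1}.\end{aligned}$$

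This completes the induction. It also gives $\gamma_t\to\infty$, a contradiction. ∎

**Theorem 4.1.** *There are $A,\Omega\in\mathbb R^{8\times8}$ and $b_0\in\mathbb R^8$ with the following properties, where $B=I$, $M=A$ and $N=0$.*

1. *The matrix $\Omega+A$ and all matrices $\Omega+D$ are nonsingular. For every $b$, the AVE has a unique solution and every NMS sequence converges to it.*
2. *For $b=b_0$ and any tolerances with $\limsup_k\theta_k^{1/k}=1$, there is an INMS sequence that does not converge.*
3. *For every $\theta\in(0,1)$, there is a nonconstant periodic sequence that satisfies (2.1) with $\theta_k=\theta$ for all $b$ in a neighborhood of $b_0$.*

*Proof.* Fix a sufficiently small $s$, and write $\Phi(z)=E_1z+E_2|z|$. The determinants of $E_2$ and of all $E_1+E_2D$ are polynomials in $\eta$ with leading coefficient $\pm1$. Choose $\eta\in(0,s^7]$ so that none vanishes, and put

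$$P=E_2^{-1},\qquad A=P(I-E_1),\qquad \Omega=PE_1.$$

The nonsingularity assertions follow, and $T(z)=\Phi(z)+E_2b$.

By Lemma 4.4, whenever $z^*$ is a solution, every NMS sequence converges to it. Thus $z\mapsto Az-|z|$ is injective. By invariance of domain, its range contains a neighborhood of zero. The range is a cone, so it is $\mathbb R^8$. This proves statement 1.

Take $z^*=(0,-1,0)$ and $b_0=Az^*-|z^*|$. An exact step multiplies a positive last component $y$ by

$$\rho=1-\nu/8+\eta\in(1-\nu/3,\,1).$$

Since $F(z)=P(z-T(z))$, criterion (2.1) permits every error of norm at most $c_*\theta_ky$, where $c_*=(1-\rho)/(\|P\|\|P^{-1}\|)$.

Start with $y_0=1$ and take exact steps. By Lemma 4.4, $(x_k,d_k)=O((1-\nu/3)^k)$, while errors of size $c_*\theta_k\rho^k$ are permitted. Under the hypothesis of statement 2, there are arbitrarily large $k$ at which the permitted error exceeds twice the norm of the next exact value of $(x,d)$.

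At such a step, replace this value by $(\alpha p_0,0)$, with $\alpha\in(0,1/2)$ small enough for the replacement to be permitted. By Lemma 4.5, further exact steps lead to $\|x\|_1>1$. Repeat this procedure indefinitely. Then $\|x_k\|_1<1/2$ and $\|x_k\|_1>1$ both occur infinitely often, which proves statement 2.

For statement 3, consider the sequences of Lemma 4.5 with $y_0=0$. Their first points with $\|x\|_1>1$ form a bounded set, and the times at which they occur tend to infinity as $\alpha\to0$. Let $\bar z$ be a limit of these points along a sequence $\alpha_i\to0$. Then $\bar z\ne z^*$, so $F(\bar z)\ne0$. Hence there are $\bar y>0$ and a neighborhood $V$ of $\bar z$ such that

$$\hat z=T(\bar z)+(0,0,\bar y)$$

is a permitted successor, with tolerance $\theta/2$, of every point of $V$.

Start at $\hat z$. Take exact steps until the replacement above is permitted, with tolerance $\theta/2$, for all sufficiently small $\alpha$. Use $\alpha=\alpha_i$ with $i$ large. Further exact steps then reach $V$, because the decoupled last component tends to zero during the long passage. One inexact step returns to $\hat z$.

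This gives a nonconstant periodic INMS sequence for $b_0$ with tolerance $\theta/2$. Its last component is always positive, so $F$ is nonzero at each of its finitely many points. By continuity, the same sequence satisfies (2.1) with tolerance $\theta$ for all $b$ near $b_0$. ∎

**Remark 4.1.** The example satisfies (E₀), and Corollary 3.1 applies whenever the solution has no zero component. So almost every $b$ has its own positive tolerance, valid for all starting points. By statement 3, no single positive tolerance works for almost every $b$. The example also shows that the exceptional set of pairs $(\Omega,b)$ in Theorem 3.2, the condition on $x^*$ in Corollary 3.1, and stability in Theorem 3.3 cannot be omitted.

## 5 Conclusions

For almost every parameter matrix and right-hand side, global convergence of the exact NMS method is enough for linear convergence of the INMS method with small tolerances on bounded sets of starting points, even when the GAVE has several solutions. The implication can fail at an exceptional right-hand side, although the exact method solves the equation for all right-hand sides. Among methods that converge to a unique solution for every $b$, Lyapunov stability is exactly what is needed for a common tolerance and a uniform linear bound.

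The positive results establish the existence of a tolerance and do not estimate its size. The counterexample concerns the errors permitted by (2.1); we do not claim that a particular inner solver produces them.

## References

1. J. Rohn, A theorem of the alternatives for the equation $Ax+B|x|=b$, *Linear Multilinear Algebra* 52 (2004).
2. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos, An overview of absolute value equations: from theory to solution methods and challenges, arXiv:2404.06319.
3. H.-Y. Zhou, S.-L. Wu and C.-X. Li, Newton-based matrix splitting method for generalized absolute value equation, *J. Comput. Appl. Math.* 394 (2021), 113578.
4. A. Wang, Y. Cao and J.-X. Chen, Modified Newton-type iteration methods for generalized absolute value equations, *J. Optim. Theory Appl.* 181 (2019).
5. D. Yu, C. Chen and D. Han, An inexact framework of the Newton-based matrix splitting iterative method for the generalized absolute value equation, arXiv:2103.10129.
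6. J. Y. Bello Cruz, O. P. Ferreira and L. F. Prudente, On the global convergence of the inexact semi-smooth Newton method for absolute value equation, *Comput. Optim. Appl.* 65 (2016).
7. C. Chen, D. Yu and D. Han, An inexact Douglas–Rachford splitting method for solving absolute value equations, arXiv:2103.09398.
8. O. L. Mangasarian, Convergence of iterates of an inexact matrix splitting algorithm for the symmetric monotone linear complementarity problem, *SIAM J. Optim.* 1 (1991).
9. H. Wang and Y. Xia, A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations, arXiv:2608.24346.
10. A. K. S. Sengar, B. Kumar and Deepmala, A relaxed maximum-based normal $S$-iteration method for generalized absolute value equations, arXiv:2610.06154.
11. J. M. Ortega, Stability of difference equations and convergence of iterative processes, *SIAM J. Numer. Anal.* 10 (1973).
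12. R. E. Vinograd, Inapplicability of the method of characteristic exponents to the study of non-linear differential equations, *Mat. Sb.* 41 (1957).
13. H. Sedaghat, The impossibility of unstable, globally attracting fixed points for continuous mappings of the line, *Amer. Math. Monthly* 104 (1997).
14. J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*, Springer, 1982.
15. M. W. Hirsch, H. L. Smith and X.-Q. Zhao, Chain transitivity, attractivity, and strong repellors for semidynamical systems, *J. Dynam. Differential Equations* 13 (2001).
16. D. J. W. Simpson, The stability of fixed points on switching manifolds of piecewise-smooth continuous maps, *J. Dynam. Differential Equations* 32 (2020).
17. M. A. Hassouneh, E. H. Abed and H. E. Nusse, Robust dangerous border-collision bifurcations in piecewise smooth systems, *Phys. Rev. Lett.* 92 (2004), 070201.
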